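\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{A Short Polynomial Proof of the Converse for the ``Consecutive Complete--$S$'' PICOD Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing (PICOD), a server must deliver to each user one message that the user does not already have, and may choose which one.
The ``consecutive complete--$S$'' PICOD with $m$ messages has one user for every side information set with size between $\smin$ and $\smax$, where $0\leq\smin\leq\smax\leq m-1$.
Liu and Tuninetti showed that its optimal code length, over linear and nonlinear codes, is $\min\{m-\smin,\smax+1\}$.
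This paper gives a short and self-contained proof of their theorem, for codes whose overall error probability is below $1/2$.
The idea is to take a smallest set of messages from which all the others follow by mimicking users.
If this set were too large, one explicit polynomial, a difference quotient, would yield a smaller one.
The argument treats all parameters at once, with no induction, no case analysis and no reduction to a critical case.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Index Coding (IC) concerns a server that holds $m$ independent messages and broadcasts over a noiseless link to $n$ users.
Every user knows some of the messages and requests a specific further one, and the server wants to meet all requests with as short a codeword as possible~\cite{bbjk}.

In Pliable Index CODing (PICOD), introduced by Brahma and Fragouli~\cite{bf}, a user accepts any message that is new to it.
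This freedom helps the server, but it makes converse results harder to prove, since a lower bound has to hold for every assignment of desired messages to users.

\paragraph*{\bf Past Work on PICOD}
Suppose that the side information sets are exactly the sets with size in $S=[\smin:\smax]$.
The length $\min\{m-\smin,\smax+1\}$ was shown to be achievable, and optimal among linear codes, in~\cite{bf}.
Liu and Tuninetti~\cite{lt18} proved that it is optimal among all codes, and later extended the result to users who need $t$ new messages~\cite{lt20}.

The converse in~\cite{lt18} starts from the ``critical case'' $S=\{s\}$, $m=2s+1$.
This case is settled by tracking the Maximum Acyclic Induced Subgraph (MAIS) bound along a sequence of desired message assignments, and by an intersection lemma that is proved by induction from a further lemma on binary matrices.
Two more arguments cover $m<2s+1$ and $m>2s+1$.
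General intervals then take three cases, one of which adds dummy messages and new users.

Among later works, \cite{group} recovers the case $|S|=1$ in a model with grouped messages, again by MAIS arguments.
Bounds for arbitrary PICOD problems, in terms of the messages ``skipped'' by a decoding chain, appear in~\cite{ovk,ovsk}.
The nesting argument of~\cite{sk} gives a simple proof of the lower bound $|S|$, which in the consecutive case is tight only if $\smin=0$ or $\smax=m-1$.

The underlying combinatorics is older than PICOD.
The intersection lemma~\cite[Claim~4]{lt18} says that among any $s+1$ subsets of an $s$-element set, some $h\geq1$ of them have exactly $h-1$ common elements.
This is a theorem of Frankl and Katona~\cite{fk}.
Frankl and F\"uredi~\cite{ff} applied it to intersection-closed families that avoid one size; see also~\cite[Sec.~1.4]{kup}.
For $|S|=1$, the bound on generating sets proved below is essentially theirs.

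\paragraph*{\bf Contributions}
We give a simpler proof of the theorem of~\cite{lt18}.
It uses two standard facts, each proved here in one paragraph.
The first bounds the code length in terms of the smallest number $r$ of messages that generate all the others.
The second bounds $r$ by the degree of a suitable polynomial.
Our contribution is the polynomial~\eqref{eq:p}, which to our knowledge has not been used for this purpose.
Three one-line checks on it replace the Frankl--Katona theorem, the critical case and all the reductions.
No step of the proof relies on a cited result.

\paragraph*{\bf Paper Organization}
The model is fixed in Section~\ref{sec:system_model}.
The theorem is stated and proved in Section~\ref{sec:result}, and Section~\ref{sec:conclusion} has closing comments.
The two standard facts are proved in the Appendix.

\section{System Model}
\label{sec:system_model}

\paragraph*{\bf Notation}
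We write $[a:b]$ for the set of integers from $a$ to $b$, and $[m]$ for $[1:m]$.
If $p$ is a real polynomial in $z_1,\ldots,z_m$ and $C\subseteq[m]$, then $p(C)$ is its value at the point with $z_i=1$ for $i\in C$ and $z_i=0$ for $i\notin C$.

\paragraph*{\bf System Model}
The messages $W=(w_1,\ldots,w_m)$ are independent and uniform on $\{0,1\}^k$.
User $u_j$, $j\in[n]$, knows $W_{A_j}=(w_i)_{i\in A_j}$, where $A_j\subsetneq[m]$.
A code of length $\ell$ consists of an encoder that maps $W$ to a codeword $x=\mathsf{ENC}(W)$ of $\ell k$ bits and, for each user $u_j$, a decoder $\mathsf{DEC}_j$ and the index $d_j\in[m]\setminus A_j$ of its \emph{desired message}.
The error probability of the code is
\begin{align*}
\epsilon:=\Pr\big[\,\mathsf{DEC}_j(W_{A_j},x)\neq w_{d_j}\text{ for some }j\in[n]\,\big].
\end{align*}
The code is \emph{valid} if $\epsilon<1/2$, and $\ell^*$ is the least length of a valid code over all $k\geq 1$.

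The error tolerance is left unspecified in~\cite{lt18}, and the converse in~\cite{lt20} uses Fano's inequality with vanishing error.
The definition above admits both zero error and vanishing error; by the union bound, it suffices that each user errs with probability below $1/(2n)$.
Some restriction is needed, since for $m=k=1$ a blind guess has $\ell=0$ and $\epsilon=1/2$.
Larger values of $\epsilon$ are covered in Remark~\ref{rem:error}.

\section{Main Result}
\label{sec:result}

For $S\subseteq[0:m-1]$, the \emph{complete--$S$ PICOD problem} has exactly one user for each side information set $A\subseteq[m]$ with $|A|\in S$.

\begin{thm}[Liu and Tuninetti~\cite{lt18}]
\label{thm:main}
Let $\smin,\smax$ be integers with $0\leq\smin\leq\smax\leq m-1$.
The complete--$[\smin:\smax]$ PICOD problem has
\begin{align}
\ell^*=\min\{m-\smin,\ \smax+1\},
\end{align}
and a zero-error linear code attains this length.\hfill$\square$
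\end{thm}

Section~\ref{sub:achievability} recalls the codes.
Sections~\ref{sub:closed} and~\ref{sub:degree} state the two ingredients of the converse, which hold for any PICOD problem.
Section~\ref{sub:converse} constructs the polynomial and finishes the proof.

\subsection{Achievability}
\label{sub:achievability}

The server uses the shorter of the following two codes~\cite{bf}.
\begin{enumerate}
\item
Send $w_1,\ldots,w_{\smax+1}$ uncoded.
No user knows all of them.
\item
Take $2^k>m$ and distinct nonzero $\gamma_1,\ldots,\gamma_m\in\mathbb{F}_{2^k}$.
View the messages as elements of this field, and send $\sum_{i}\gamma_i^hw_i$ for $h\in[0:m-\smin-1]$.
A user who lacks $e\leq m-\smin$ messages recovers all of them from the first $e$ symbols, by solving a Vandermonde system.
\end{enumerate}

\subsection{Converse Main Ingredient~1: Generating Sets}
\label{sub:closed}

Fix a valid code of length $\ell$.
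Call a set $C\subseteq[m]$ \emph{closed} if
\begin{align*}
A_j\subseteq C\ \Longrightarrow\ d_j\in C\qquad\text{for all }j\in[n].
\end{align*}
In words, someone who knows the messages in $C$ learns nothing new by mimicking a user.
The ``blocks'' of~\cite{lt18} are sets of this kind.

The set $[m]$ is closed, and so is any intersection of closed sets.
Hence every $A\subseteq[m]$ lies in a smallest closed set $\overline{A}$, and
\begin{align}
\label{eq:closure}
A\subseteq C\iff\overline{A}\subseteq C\qquad\text{for every closed }C.
\end{align}
Call $G\subseteq[m]$ \emph{generating} if $\overline{G}=[m]$, and let $r$ be the minimum size of a generating set.

\begin{claim}
\label{claim:count}
$\ell\geq m-r$.
\end{claim}

The reason is that, when no user errs, the codeword and $r$ suitable messages determine all $m$ messages.
This is the MAIS bound of~\cite{bbjk}, in the form given to it in~\cite{ovk,ovsk}, where the elements of $G$ are the skipped messages.
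A proof is in Appendix~\ref{app:count}.

\subsection{Converse Main Ingredient~2: A Degree Bound}
\label{sub:degree}

\begin{claim}
\label{claim:degree}
Let $p$ be a real polynomial in $z_1,\ldots,z_m$ such that $p([m])\neq0$ and $p(C)=0$ for every other closed set $C$.
Then $r\leq\deg p$.
\end{claim}

In fact, the variables of some monomial of $p$ form a generating set.
The proof, in Appendix~\ref{app:degree}, is the triangularity argument familiar from M\"obius inversion~\cite{rota} and from the polynomial method for set systems~\cite{abs}.

\subsection{Converse for the Complete--$[\smin:\smax]$ PICOD}
\label{sub:converse}

A side information set $A_j$ is never closed, because $d_j\notin A_j$.
Therefore
\begin{align}
\label{eq:gap}
\text{no closed set has size in }[\smin:\smax].
\end{align}
From this property alone we show that
\begin{align}
\label{eq:goal}
m-r\geq\min\{m-\smin,\ \smax+1\}.
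\end{align}

Suppose not, so that $r>\smin$ and $m-r\leq\smax$.
Let $G$ be a generating set of size $r$.
Its complement has at most $\smax$ elements, so it can be split into two disjoint, possibly empty, sets $Y$ and $Z$ with
\begin{align*}
|Y|\leq\smin,\qquad |Z|\leq\smax-\smin.
\end{align*}
Let $f(y):=y(y-1)\cdots(y-r+1)$, and define
\begin{gather}
\alpha:=\sum_{i\in G}z_i,\qquad \beta:=\smin-\sum_{i\in Y}z_i,\nonumber\\
p:=\frac{f(\alpha)-f(\beta)}{\alpha-\beta}.\label{eq:p}
\end{gather}
Since $\deg f=r$ and $\alpha-\beta$ divides $\alpha^h-\beta^h$ for every $h$, the quotient $p$ is a polynomial in $z_1,\ldots,z_m$ of degree at most $r-1$.
For every closed set $C$ we have the following.
\begin{enumerate}
\item
$\alpha(C)\neq\beta(C)$.
Otherwise $|C|=\smin+|C\cap Z|$ would lie in $[\smin:\smax]$, against~\eqref{eq:gap}.
\item
$f(\beta(C))=0$.
Indeed, $\beta(C)\in[0:\smin]\subseteq[0:r-1]$.
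\item
$f(\alpha(C))\neq0$ if and only if $C=[m]$.
Indeed, $\alpha(C)=|C\cap G|$ is a root of $f$ exactly when $G\not\subseteq C$, and the only closed set containing $G$ is $[m]$.
\end{enumerate}
Thus $p$ is nonzero at $[m]$ and zero at every other closed set.
Claim~\ref{claim:degree} gives $r\leq r-1$, a contradiction.

This proves~\eqref{eq:goal}.
By Claim~\ref{claim:count}, every valid code has $\ell\geq\min\{m-\smin,\smax+1\}$, and the proof of Theorem~\ref{thm:main} is complete.\hfill$\blacksquare$

\begin{example}
Let $m=3$ and $S=\{1\}$, and suppose that $G=\{1,2\}$ were a smallest generating set.
Then $Y=\{3\}$ and $p=\alpha+\beta-1=z_1+z_2-z_3$.
Apart from $[3]$, only $\emptyset$, $\{1,3\}$ and $\{2,3\}$ can be closed.
The polynomial vanishes on these three sets and equals $1$ at $[3]$, so a single message is already generating.\hfill$\square$
\end{example}

\begin{remark}
\label{rem:t}
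The same proof covers the PICOD$(t)$, in which $\smax\leq m-t$ and user $u_j$ must decode a set $D_j\subseteq[m]\setminus A_j$ of $t$ messages.
Call $C$ closed if $A_j\subseteq C$ implies $D_j\subseteq C$; both claims hold with the same proofs.
A set $C$ with size in $[\smin:\smax+t-1]$ contains some $A_j$ with $|C\setminus A_j|<t$, so it is not closed.
Hence~\eqref{eq:gap} and~\eqref{eq:goal} hold with $\smax+t-1$ in place of $\smax$.
The same substitution in Section~\ref{sub:achievability} gives matching codes.
Thus $\ell^*=\min\{m-\smin,\smax+t\}$, as conjectured in~\cite{lt18} and first proved in~\cite{lt20}.\hfill$\square$
\end{remark}

\begin{remark}
\label{rem:error}
Neither~\eqref{eq:goal} nor inequality~\eqref{eq:count} below uses $\epsilon<1/2$.
Together they show that a code with any error probability $\epsilon<1$ satisfies
\begin{align*}
\ell\geq\min\{m-\smin,\smax+1\}-\frac1k\log_2\frac{1}{1-\epsilon}.
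\end{align*}
For fixed $\epsilon$, the last term vanishes as $k\to\infty$.\hfill$\square$
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The converse of Liu and Tuninetti follows from one property of the ``consecutive complete--$S$'' PICOD, namely that the sizes of closed sets avoid an interval.
This provides an affine function that vanishes on no closed set.
Dividing by it lowers the degree of a polynomial by one, and hence shrinks any generating set that is too large.
The search for such a polynomial was prompted by Gottlieb's theorem~\cite{gottlieb}, by which the inclusion matrix of the $s$-subsets and $(s+1)$-subsets of $[2s+1]$ is invertible over the reals.
The explicit formula~\eqref{eq:p} makes that theorem unnecessary.

\appendices

\section{Proof of Claim~\ref{claim:count}}
\label{app:count}

Let $G$ be a generating set of size $r$, and let $\Omega$ be the set of values of $W$ for which all users decode correctly.
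Suppose that $W,W'\in\Omega$ have the same codeword.
Then $C=\{i:w_i=w_i'\}$ is closed: if $A_j\subseteq C$, user $u_j$ has the same input in both cases, and so $w_{d_j}=w'_{d_j}$.
If in addition $W_G=W'_G$, then $G\subseteq C$, which forces $C=[m]$ and $W=W'$.
The map $W\mapsto(\mathsf{ENC}(W),W_G)$ is therefore injective on $\Omega$, and
\begin{align}
\label{eq:count}
(1-\epsilon)\,2^{mk}=|\Omega|\leq2^{\ell k+rk}.
\end{align}
Since $\epsilon<1/2$, the integer $mk-rk-\ell k$ is less than $1$.
Hence $\ell\geq m-r$.\hfill$\blacksquare$

\section{Proof of Claim~\ref{claim:degree}}
\label{app:degree}

The \emph{support} of a monomial is the set $A$ of indices of its variables.
The monomial equals $1$ at $C$ if $A\subseteq C$, and $0$ otherwise.
For a closed set $B$, let $\lambda_B$ be the sum of the coefficients of the monomials of $p$ whose support $A$ has $\overline{A}=B$.
By~\eqref{eq:closure}, every closed set $C$ satisfies
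\begin{align*}
p(C)=\sum_{B\subseteq C,\ B\text{ closed}}\lambda_B.
\end{align*}
Since $p([m])\neq0$, some $\lambda_B$ is nonzero.
Choose such a $B$ that is minimal under inclusion.
Then $p(B)=\lambda_B\neq0$, so $B=[m]$.
Hence some monomial of $p$ has a support $A$ with $\overline{A}=[m]$, and $r\leq|A|\leq\deg p$.\hfill$\blacksquare$

\end{document}
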